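# Deriving Each Proof from the Other: Finitely Many Local Moves Suffice for Łukasiewicz's Axiom and Related Calculi

Claude

*Autonomous unpublished manuscript*

**Abstract.** A condensed detachment proof is a tree without formulas. Its most general theorem (MGT) results from unification over the whole tree. We show that equality of MGTs nevertheless has a finite, local characterization. A *move* rearranges a bounded piece of a proof, neither copies nor deletes the attached subproofs, and preserves the MGT without side conditions. For Łukasiewicz's single axiom there is a finite set of moves such that two proofs with defined MGTs have the same MGT if and only if these moves transform one into the other. Polynomially many steps suffice. With one further replacement, the moves also characterize subsumption. The results hold for every finite Hilbert calculus with detachment that is D-complete, proves $p\to p$ and $p\to(q\to p)$, and has in each rule a premise or conclusion containing all variables of the rule. Given the other conditions, D-completeness can be achieved with finitely many redundant axioms. In contrast, no finite set of moves connects all those structures of such a calculus for which unification fails.

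## 1 Introduction

Automated and human provers produce very different proofs of the same theorem. Wernhard and Bibel [15] compare ten derivations of one formula from Łukasiewicz's shortest axiom for classical implication [10], among them Meredith's [12]. Their tree sizes range from 191 to 304,890. To study such differences, they represent proofs as formula-free terms, called D-terms, and give conditions under which subproofs may be replaced. These conditions refer to formulas obtained by unification, in general over the entire proof. Their paper closes by asking how properties of proof structures are related to the associated formulas.

The most basic such relationship is that two structures prove the same theorem. Can it be expressed in terms of the structures alone? Is there a fixed stock of local rewritings that leads from any proof to any other proof of its theorem, or do ever larger proofs need ever new rewritings? Hilbert's note on his twenty-fourth problem makes a related demand: given two proofs of a theorem, one should continue until each has been derived from the other, or until the different aids they use have become evident [14, 1].

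We prove that a fixed finite stock suffices for Łukasiewicz's axiom. The same holds for every D-complete calculus with guarded rules that proves $p\to p$ and $p\to(q\to p)$. The rewritings are as local as Reidemeister moves on knot diagrams, and applying one never requires a formula to be computed. Two proofs with the same MGT are only polynomially many steps apart. The intermediate proofs may, however, be larger than both ends, and the theorem is not a method for finding a shorter proof.

Sect. 2 fixes the formal basis, and Sect. 3 states the main results. In Sect. 4 we carry out unification inside proof structures, which is the core of the argument. Sect. 5 shows where local moves reach their limits, and Sect. 6 concludes. Proofs are collected in Appendix A.

## 2 Proof Structures, Theorems and Moves

We use the framework of [15, 16], extended to further connectives and rules.

**Notation.** Formulas are terms over infinitely many variables and a finite signature of connectives that contains $\to$. Implication associates to the right, and $\vec A\to R$ stands for $A_1\to\dots\to A_a\to R$. We write
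$$\widehat A \;:=\; A\to A .$$
For any term $t$, let $|t|$ be its number of nodes and $\mathsf{csize}(t)$, its *compacted size*, the number of its distinct subterms. Unlike [15], we count leaves in both measures. Three formulas have names:
$$\mathit{Id}=p\to p,\qquad \mathit{Simp}=p\to q\to p,\qquad \mathit{Frege}=(p\to q\to r)\to(p\to q)\to p\to r .$$

### 2.1 Calculi and D-Terms

**Definition 1.** (i) A *calculus* is a finite set of rules $\rho=(A_1,\dots,A_k\,/\,A_0)$ that contains detachment, $\mathsf D=(p\to q,\ p\,/\,q)$. Rules with $k=0$ are *axioms*.

(ii) *D-terms* are built from one $k$-ary symbol for each rule. We write $d\,e$ for $\mathsf D(d,e)$, associating to the left.

(iii) The set of formulas *proved* by a D-term is
$$\mathit{Thm}(\rho(d_1,\dots,d_k))=\{A_0\sigma \mid A_i\sigma\in \mathit{Thm}(d_i)\text{ for }1\le i\le k\}.$$

By unification, $\mathit{Thm}(d)$ is either empty or the set of instances of one formula $\mathit{Mgt}(d)$. In the second case the MGT is *defined*. We identify MGTs that differ only by renaming.

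Meredith's notation lists each lemma once, together with its formula. Accordingly, the *listing size* $\|d\|$ of a D-term with defined MGT is the sum of $\mathsf{csize}(\mathit{Mgt}(d'))$ over the distinct subterms $d'$ of $d$. It can be exponentially smaller than $|d|$, and it is always $O(|d|^2)$.

**Definition 2.** A calculus is *tame* if the following hold.

1. Each rule is *guarded*: one of its formulas $A_\gamma$, $0\le\gamma\le k$, contains all variables of the rule.
2. *Id* and *Simp* are provable.
3. The calculus is *D-complete*: every provable formula is the MGT of some D-term.

Axioms, detachment, adjunction and necessitation are guarded. D-completeness is a classical notion [9]. We rely on Hindley's theorem [8, 9] that every intuitionistically valid implicational formula is the MGT of a D-term over the axioms *Frege* and *Simp*. A related criterion for calculi with negation appears in [3].

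Call a connective $f$ *exposed* if some MGT contains $f(p_1,\dots,p_k)$, with distinct variables $p_i$, and also each $p_i$, at positions that lie below no connective other than $\to$.

**Proposition 3.** (i) A calculus with guarded rules that proves *Id* and *Simp* becomes tame when finitely many of its provable formulas are added as axioms.

(ii) A calculus with guarded rules is tame if *Frege* and *Simp* are MGTs and all connectives other than $\to$ are exposed.

(iii) Every finite sound and complete axiomatization, with detachment, of classical or intuitionistic logic in $\{\to\}$ or $\{\to,\neg\}$ is tame.

Thus Łukasiewicz's axiom is tame as it stands. By (i), BCK logic and every finitely axiomatizable normal modal logic also have tame axiomatizations. The logic need not be decidable.

### 2.2 Moves

**Definition 4.** (i) A *pattern* is a D-term that may also contain variables $x_1,\dots,x_m$, each exactly once. Given sets $X_1,\dots,X_m$ of formulas, it *denotes* the set obtained from Def. 1 with $\mathit{Thm}(x_i):=X_i$.

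(ii) A *move* $s\approx t$ is a pair of patterns with the same variables that denote the same set for all $X_1,\dots,X_m$.

(iii) A *step* replaces, at one position of a D-term, an instance of one side of a move by the corresponding instance of the other side. A *parallel step* makes the same replacement at several disjoint positions that carry the same subterm.

Patterns are the linear proof terms with parameters of [17]. Parallel steps correspond to rewriting a shared lemma.

For example, if $b$ has the MGT $(q\to r)\to(p\to q)\to p\to r$, then $b\,x\,y\,z\approx x\,(y\,z)$ is a move. The reduction rules of the combinators K and S are not moves. The first deletes a subproof, whose MGT might be undefined. The second copies a subproof and may change the MGT.

Every step preserves $\mathit{Thm}$. The question is whether finitely many moves yield the converse.

## 3 A Finite Basis for Rewriting Proofs

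Finite equational bases are known for $\beta\eta$-equality of combinators [5] and for its linear variants [7]. Equality of MGTs is a different relation. Reduction does not preserve it, and it relates distinct normal forms such as the Church numerals 2 and 3. To our knowledge, no finite basis for it was known, even for the axioms *Frege* and *Simp*.

**Theorem 5.** For every tame calculus there are a finite set $\mathcal M$ of moves and a polynomial $P$ such that the following are equivalent for all D-terms $d,e$ with defined MGTs.

(i) $\mathit{Mgt}(d)=\mathit{Mgt}(e)$.

(ii) $d$ can be transformed into $e$ by steps with $\mathcal M$.

(iii) This can be done in at most $P(|d|+|e|)$ steps.

(iv) This can be done in at most $P(\|d\|+\|e\|)$ parallel steps, through D-terms of compacted size at most $P(\|d\|+\|e\|)$.

Condition (ii) mentions no formulas, and all intermediate objects are ordinary proofs in the given calculus. It follows that any property of proofs with defined MGT that is invariant under $\mathcal M$ is a property of the MGT alone. By (iv), proofs in Meredith's notation need not be unfolded into trees.

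Now fix D-terms $\mathsf J$ and $\mathsf K$ with the MGTs $p\to p\to p$ and $p\to q\to p$. Replacing $\mathsf J$ by $\mathsf K$ is one particular case of the replacement of a subproof by a more general one in [15, Sect. 4]. Modulo moves, it is the only case needed.

**Corollary 6.** Let the calculus be tame, let $\mathcal M$ be as in Theorem 5, and let $d,e$ have defined MGTs.

(i) $\mathit{Mgt}(e)$ subsumes $\mathit{Mgt}(d)$ if and only if $d$ can be transformed into $e$ by steps with $\mathcal M$ and one replacement of an occurrence of $\mathsf J$ by $\mathsf K$.

(ii) If $d$ and $e$ both prove $F$, then $d$ can be transformed into $e$ through proofs of $F$, by steps with $\mathcal M$, one replacement of $\mathsf K$ by $\mathsf J$, and one of $\mathsf J$ by $\mathsf K$.

Polynomial bounds as in Theorem 5 (iii) and (iv) hold in both cases.

Every proof transformation that preserves or generalizes the MGT, such as the C-reduction of [15], therefore decomposes into finitely many kinds of local steps. In particular, each proof of $F$ is polynomially many such steps away from a proof of $F$ of minimal tree size.

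## 4 Unification as Rewriting of Proof Structures

In this section the calculus is tame. Every formula $\vec X\to\widehat Y$ is provable from *Id* and *Simp*, and hence is an MGT. We write $\ulcorner F\urcorner$ for a fixed D-term with MGT $F$. Only finitely many of these terms are used in this section, so they have constant size.

Since $\widehat A$ is provable for every $A$, a proof can carry arbitrary formulas as data. This device comes from the proofs of D-completeness [8, 9].

We write $d\simeq e$ if $d$ can be transformed into $e$ in polynomially many steps, with moves from a finite set that depends only on the calculus. The polynomial is in the sizes of the objects in the respective statement.

### 4.1 Words: Operations on Stacks of Formulas

A set $X$ of formulas encodes the relation $\{(A,B)\mid \widehat A\to\widehat B\in X\}$. Define
$$x\,;y:=\ulcorner(\widehat p\to\widehat q)\to(\widehat q\to\widehat r)\to\widehat p\to\widehat r\urcorner\,x\,y,\qquad
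{\uparrow}x:=\ulcorner(\widehat q\to\widehat r)\to\widehat{p\to q}\to\widehat{p\to r}\urcorner\,x .$$
Then $x\,;y$ encodes the composition of the two relations, first $x$ and then $y$. The term ${\uparrow}x$ relates $C\to A$ to $C\to B$ whenever $x$ relates $A$ to $B$. We read $\vec A\to R$ as a stack with top $A_1$, so that ${\uparrow}x$ performs $x$ below the top entry. A lifting operation of this kind, with its exchange law, is used by Hasegawa [7].

**Definition 7.** (i) For lists $\vec A,\vec B$ of $a$ and $b$ formulas and a new variable $r$, the *gate* $[\vec A\Rightarrow\vec B]$ of *type* $(a,b)$ is $\ulcorner\widehat{\vec A\to r}\to\widehat{\vec B\to r}\urcorner$.

(ii) A *letter* is a term $g^{[i]}:={\uparrow}^i g$, where $g$ is a gate. If $g$ has type $(a,b)$, the letter is *applicable* at stack height $h\ge i+a$ and leads to height $h-a+b$.

(iii) A *word from height* $h$ is a sequence $l_1,\dots,l_m$ of successively applicable letters, where $m\geq 0$. It stands for the D-term $\mathsf{id}^{[h]};l_1;\dots;l_m$, bracketed to the left. It is *closed* if $h=0$.

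We use finitely many gates: those introduced in Sects. 4.2 and 4.3, and
$$\mathsf{id}=[\ \Rightarrow\ ],\qquad \mathsf{swap}=[p,q\Rightarrow q,p],\qquad \mathsf{new}=[\ \Rightarrow p],\qquad \mathsf{del}=[p\Rightarrow\ ].$$

**Lemma 8.** Two closed words are related by $\simeq$ if they differ by one of the following.

(i) The replacement of $f^{[i+a+j]};g^{[i]}$ by $g^{[i]};f^{[i+b+j]}$, where $f,g$ are gates and $g$ has type $(a,b)$.

(ii) The insertion of $\mathsf{id}^{[j]}$ at a point of height at least $j$.

(iii) The replacement of a sequence of $\mathsf{swap}$ letters by another one that effects the same permutation.

### 4.2 Programs: Solving Equations

Next we give the stack entries names. This is a concrete version, with step counts, of the principle behind string diagram rewriting [4]. Unification has been expressed by equations or reductions before, in languages designed for that purpose [6, 2]. Here it has to be done with moves on D-terms.

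**Definition 9.** (i) An *instruction* $g(\vec u;\vec v)$ consists of a gate $g=[\vec A\Rightarrow\vec B]$ and two repetition-free lists of *registers* of matching lengths. It removes the live registers $\vec u$ and then creates $\vec v$, which must differ from the remaining live registers. The old contents of $\vec u$ and the new contents of $\vec v$ must form an instance of $(\vec A,\vec B)$.

(ii) A *program* is a sequence of instructions that starts with no live register and ends with exactly one. The possible final contents of that register form its *output set*.

(iii) A *realization* of a program is a closed word obtained as follows. For each instruction choose an order $\vec z$ of the other live registers, and use the letter $g$ to pass from the stack $\vec u\vec z$ to $\vec v\vec z$. Between instructions, reorder the stack by a shortest sequence of $\mathsf{swap}$ letters.

Consider programs $QXQ'$ and $QX'Q'$ with the same live registers before $Q'$. The *windows* $X$ and $X'$ are *equivalent* if they define the same relation between register contents before and after. A window may be empty. We consider windows up to a constant length $\ell$, large enough for the finitely many kinds used below.

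**Lemma 10.** (i) Any two realizations of a program are related by $\simeq$.

(ii) If $X,X'$ are equivalent windows of length at most $\ell$, then the realizations of $QXQ'$ and $QX'Q'$ are related by $\simeq$.

We may therefore write $\simeq$ between programs. In particular, adjacent instructions on disjoint registers can be exchanged.

A *flat equation* has the form $u=v$ or $u=f(v_1,\dots,v_k)$, with registers $u,v,v_i$ and a connective $f$. A *solution* assigns formulas to the registers. Let a solvable flat equation have the distinct registers $\vec u$ and the most general solution $\vec C$. Its *test* is the instruction $[\vec C\Rightarrow\vec C](\vec u;\vec u)$. Finitely many gates suffice for all tests, and any two tests commute.

For a set $E$ of flat equations over a finite set $V$, let $\overline E$ be its closure under the following rules.

- Infer $u=u$.
- From $u=u'$ and an equation, infer that equation with one occurrence of $u$ replaced by $u'$.
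- From $u=f(\vec v)$ and $u'=f(\vec v)$ infer $u=u'$.
- From $u=f(\vec v)$ and $u=f(\vec v\,')$ infer $v_i=v'_i$.

A *clash* is a pair $u=f(\dots)$, $u=f'(\dots)$ with $f\ne f'$. A *cycle* of length $m\geq 1$ consists of equations $u_i=f_i(\dots u_{i+1}\dots)$, with $i$ taken modulo $m$. The next lemma is a form of the standard unification closure; see [13].

**Lemma 11.** (i) If $E$ is unsolvable, then $\overline E$ contains a clash or a cycle of length at most $|V|$.

(ii) Otherwise $E$ has a most general solution $\theta$ such that $\overline E$ is the set of flat equations over $V$ that hold under $\theta$, and every subformula of a value $u\theta$ is again a value $u'\theta$.

For solvable $E$ and $v\in V$, the *normal program* $N(V,E,v)$ creates the registers $V$ with $\mathsf{new}$, performs the tests of $E$, and removes all registers except $v$ with $\mathsf{del}$. By Lemma 10 the order within these three groups is irrelevant. The output set consists of the values of $v$ in the solutions of $E$.

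**Lemma 12.** Normal programs with the same output set are related by $\simeq$.

### 4.3 Descriptions of Formulas

A set $X$ of formulas *describes* the set $\{A\mid\widehat A\in X\}$. A D-term $d$ describes what $\mathit{Thm}(d)$ describes.

**Definition 13.** Write $\langle X_1,\dots,X_k\Rightarrow Y\rangle$ for $\ulcorner\widehat{X_1}\to\dots\to\widehat{X_k}\to\widehat Y\urcorner$. The *operators* are $\mathsf{any}=\langle\ \Rightarrow p\rangle$, $\mathsf{unhat}=\langle\widehat p\Rightarrow p\rangle$ and, for each rule $\rho=(A_1,\dots,A_k/A_0)$ with guard $A_\gamma$,
$$\mathsf{con}_\rho=\langle A_1,\dots,A_k\Rightarrow A_0\rangle,\qquad \mathsf{grd}_\rho=\langle A_0,A_1,\dots,A_k\Rightarrow A_\gamma\rangle .$$
A *description* is an operator $\langle X_1,\dots,X_k\Rightarrow Y\rangle$ applied to $k$ descriptions.

Such a description describes the formulas $Y\sigma$ for which each $X_i\sigma$ is described by the $i$-th argument. For each operator $\langle\vec X\Rightarrow Y\rangle$ we include $[\vec X\Rightarrow Y]$ among our gates.

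**Lemma 14.** (i) Descriptions of the same nonempty set are related by $\simeq$.

(ii) For every formula $F$, the set of its instances has a description $\iota_F$ of size polynomial in $\mathsf{csize}(F)$.

### 4.4 Attaching Descriptions to Proofs

The term $\mathsf J\,x$ describes what $x$ proves. Conversely, the *restriction*
$$x{\restriction}y:=\ulcorner\widehat p\to\widehat p\urcorner\,y\,x$$
proves those formulas that $x$ proves and $y$ describes.

**Lemma 15.** If $\mathit{Mgt}(d)=F$, then

(i) $\mathsf J\,d\simeq\iota_F$, and

(ii) $d\simeq d{\restriction}\iota_F$.

Both transformations can also be done with parallel steps such that their number, and all intermediate compacted sizes, are polynomial in $\|d\|$.

The pair $x{\restriction}(\mathsf J\,y)\approx y{\restriction}(\mathsf J\,x)$ is a move, since both sides denote $X\cap Y$. For two proofs with the MGT $F$ we thus obtain
$$d\;\simeq\; d{\restriction}\iota_F\;\simeq\; d{\restriction}(\mathsf J\,e)\;\simeq\; e{\restriction}(\mathsf J\,d)\;\simeq\; e{\restriction}\iota_F\;\simeq\; e. \tag{1}$$
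The middle step resembles the folklore observation that identifying the two projections identifies all proofs of a formula. The work lies in the other steps, which build the second proof next to the first and then dismantle the first.

## 5 Limits of Local Moves

By Theorem 5, $\mathit{Mgt}(d)$ is defined if and only if $\mathcal M$ transforms $\mathsf K\,\mathsf J\,d$ into $\mathsf J$. Success of unification thus has a finite local characterization. Failure behaves differently. The reason is the occurs check, which also needs infinitely many axioms in the first-order theory of finite trees [11].

**Theorem 16.** For every tame calculus and every finite set of moves, the D-terms with undefined MGT fall into infinitely many classes under transformation by these moves.

Finally, neither the assumptions on the calculus nor the variables in moves can simply be dropped.

**Proposition 17.** (i) There is a calculus, with only axioms and detachment, for which no finite set of moves connects all D-terms with the same defined MGT.

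(ii) In a tame calculus, no finite set of variable-free moves does so.

By (ii), a table of interchangeable small proofs is never enough. Moves must also be able to rewrite the interior of a proof.

## 6 Conclusion

For Łukasiewicz's axiom and all other tame calculi, equality and subsumption of defined MGTs can be characterized on proof structures alone, by finitely many local rewritings and with polynomial bounds. Among the effects of unification, the one that escapes finitely many moves is failure by the occurs check.

We have not tried to minimize the moves or the polynomial, and the moves become large when written out over a single axiom. Finding a small basis for Łukasiewicz's axiom is a natural task for automated provers. It also remains open how much a proof must grow on its way to a shorter one, and whether guardedness is necessary.

## A Proofs of the Claims

We begin with Sect. 4, on which the other sections depend.

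### A.1 Proofs for Section 4

**Proof of Lemma 8.** For gates $g$ of type $(a,b)$ we use the following pairs.

- (W1) $(x;y);z\approx x;(y;z)$
- (W2) ${\uparrow}(x;y)\approx{\uparrow}x;{\uparrow}y$
- (W3) ${\uparrow}^a x;g\approx g;{\uparrow}^b x$
- (W4) ${\uparrow}x;\mathsf{id}\approx{\uparrow}x$
- (W5) $g;\mathsf{id}^{[j]}\approx g$, for $j\le b$
- (W6) $\mathsf{swap};\mathsf{swap}\approx\mathsf{id}^{[2]}$
- (W7) $\mathsf{swap};\mathsf{swap}^{[1]};\mathsf{swap}\approx\mathsf{swap}^{[1]};\mathsf{swap};\mathsf{swap}^{[1]}$

Each side denotes a set of formulas $\widehat A\to\widehat B$, so it suffices to compare the encoded relations. In (W3), with $g=[\vec A\Rightarrow\vec B]$, both sides relate $\vec A\sigma\to R$ to $\vec B\sigma\to R'$ for all $\sigma$ and all $(R,R')$ related by $x$, and nothing else. The other cases are immediate. Hence all these pairs are moves.

In a closed word of length $m$, all heights and superscripts are $O(m)$. By (W1) any factor can be made a subterm. By (W2) a common prefix ${\uparrow}^i$ can be pulled out of a product and pushed back in. Both take polynomially many steps.

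(i) Pull out ${\uparrow}^i$ and apply (W3) with $x=f^{[j]}$.

(ii) We remove $\mathsf{id}^{[j]}$. Let $g^{[i]}$, with $g$ of type $(a,b)$, be the factor to its left.

- If $j<i$, pull out ${\uparrow}^j$ and apply (W4).
- If $i\le j\le i+b$, pull out ${\uparrow}^i$ and apply (W5).
- If $j>i+b$, part (i) gives $\mathsf{id}^{[j-b+a]};g^{[i]}$. The height before $g^{[i]}$ is at least $j-b+a$, so we can continue to the left.

If the initial $\mathsf{id}$ is reached, then the height is 0. Hence $j=0$ and the second case applies.

(iii) Put $s_i=\mathsf{swap}^{[i-1]}$. By (i), $s_i$ and $s_j$ commute if $|i-j|\ge2$. By (W7), $s_is_{i+1}s_i$ can be exchanged with $s_{i+1}s_is_{i+1}$. By (W6) and (ii), $s_is_i$ can be deleted.

At height $h$, every permutation has a unique representation $c_1\cdots c_{h-1}$, where $c_j=s_js_{j-1}\cdots s_k$ for some $1\le k\le j+1$. The run is empty if $k=j+1$. A letter $s_i$ to the right of such a run behaves as follows.

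- It commutes with the run if $i<k-1$.
- It extends the run if $i=k-1$.
- It cancels the last letter if $i=k\le j$.
- It passes through the run and becomes $s_{i-1}$ if $k<i\le j$.

Thus each letter is absorbed into the representation with $O(h^2)$ uses of the three relations. Both sequences are converted into the same representation. ∎

**Proof of Lemma 10.** Realizations have size polynomial in the length of the program.

(i) By Lemma 8 (iii) the choice of the swap sequences is irrelevant. It remains to change the order $\vec z$ at one instruction with gate $g$ of type $(a,b)$. Let $\pi$ be a swap sequence that takes $\vec z$ to the new order, and let $\pi^{[a]}$ be $\pi$ with all superscripts raised by $a$. Insert $\pi^{[a]};(\pi^{-1})^{[a]}$ before $g$ by Lemma 8 (iii). By Lemma 8 (i) we obtain $\pi^{[a]};g;(\pi^{-1})^{[b]}$. Merging with the adjacent swap sequences gives the new realization.

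(ii) Let $Z$ be the set of registers mentioned in $X$ or $X'$. Its size is bounded. Let $\vec s$ and $\vec t$ list the members of $Z$ that are live before and after the window, and let $\vec z$ list the live registers outside $Z$.

By (i) we may use realizations that agree on the instructions of $Q$ and $Q'$ and keep $\vec z$ at the bottom of the stack within the window. By Lemma 8 (iii), the parts between $Q$ and $Q'$ can be written as $\pi;w;\pi'$ and $\pi;w';\pi'$. Here $\pi$ leads to the stack $\vec s\vec z$, the sequence $\pi'$ continues from $\vec t\vec z$, and $w,w'$ are sequences of letters of bounded size that do not touch $\vec z$.

Insert $\mathsf{id}^{[h]}$ after $\pi$, where $h$ is the length of $\vec s$. Both $\mathsf{id}^{[h]};w$ and $\mathsf{id}^{[h]};w'$ encode the set of pairs $(\vec A\to R,\vec B\to R)$ such that the window relates $\vec A$ to $\vec B$. They therefore form a variable-free move of bounded size. There are finitely many such moves. Apply this one and remove $\mathsf{id}^{[h]}$. ∎

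**Proof of Lemma 11.** The rules are sound, so a clash or a cycle excludes solutions. If there is a cycle, a shortest one has length at most $|V|$. Suppose there is neither a clash nor a cycle. We construct $\theta$, which proves both parts.

By the first two rules, the equations $u=u'$ in $\overline E$ define an equivalence relation, and $\overline E$ is invariant under replacing registers by equivalent ones. By the last rule and the absence of clashes, each class has at most one equation $u=f(\vec v)$, up to equivalence of registers. Since there is no cycle, we can put $u\theta=f(\vec v\theta)$ recursively. Classes without such an equation receive distinct variables.

Then $\theta$ solves $\overline E$, and subformulas of values are values. Every solution is the instance of $\theta$ determined by its values on the classes that received variables. By induction on $u\theta$, the second and third rules show that $u\theta=u'\theta$ implies $(u=u')\in\overline E$.

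Finally, let $u=f(\vec v)$ hold under $\theta$. Then $\overline E$ contains some $u=f(\vec v\,')$ with $\vec v\,'\theta=\vec v\theta$. By the second rule it contains $u=f(\vec v)$. ∎

**Proof of Lemma 12.** We proceed in three parts.

*Part I. If $E$ and $E'$ are solvable and have the same solutions on $V$, then $N(V,E,v)\simeq N(V,E',v)$.*

To apply a closure rule, make the tests of its premises adjacent and append the test of its conclusion. This replaces a window by an equivalent one of length at most 3. There are polynomially many flat equations over $V$, so $N(V,E,v)\simeq N(V,\overline E,v)$. By Lemma 11, $\overline E=\overline{E'}$.

*Part II. Let $v\in V\subseteq U$, let $E$ be a solvable set over $V$, and let $G\supseteq E$ be a set over $U$. If every solution of $E$ extends to one of $G$, then $N(U,G,v)\simeq N(V,E,v)$.*

Take $\theta$ for $G$ from Lemma 11. For $W\subseteq U$ let $G_W$ be the set of flat equations over $W$ that hold under $\theta$. Call $W$ *full* if every subformula of a value $w\theta$ with $w\in W$ is the value of a register in $W$.

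If $W$ is full, then $\theta|_W$ is a most general solution of $G_W$. Indeed, given a solution $\eta$, put $p\sigma=w\eta$ whenever $w\theta$ is the variable $p$. This is well defined by the equations $w=w'$ in $G_W$. Induction on $w\theta$, using fullness, gives $w\eta=w\theta\sigma$ for all $w\in W$.

By Lemma 11, $U$ is full and $G_U=\overline G$. By the extension hypothesis, $\theta|_V$ is a most general solution of $E$. Such solutions are unique up to renaming. So Lemma 11 also shows that $V$ is full and $G_V=\overline E$.

Now let $W\supsetneq V$ be full. Choose $w\in W\setminus V$ with $|w\theta|$ maximal, and put $W'=W\setminus\{w\}$. Then $W'$ is full. For registers in $V$ this follows from the fullness of $V$. For the other registers, proper subformulas of their values are smaller than $w\theta$. Define $\Delta$ by the first case that applies.

- If $w\theta=u\theta$ for some $u\in W'$, let $\Delta=\{w=u\}$.
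- If $w\theta$ is not a variable, then $w\theta=f(\vec u\theta)$ with $\vec u$ in $W'$. Let $\Delta=\{w=f(\vec u)\}$.
- Otherwise $w\theta$ is a variable that occurs in no value on $W'$. Let $\Delta=\emptyset$.

In each case the solutions of $G_{W'}\cup\Delta$ are the instances of $\theta|_W$. By Part I,
$$N(W,G_W,v)\simeq N(W,G_{W'}\cup\Delta,v).$$
In the latter program $w$ occurs only in its $\mathsf{new}$, its $\mathsf{del}$ and $\Delta$. Make these instructions adjacent. They form a window equivalent to the empty one, and deleting it gives $N(W',G_{W'},v)$. Iterating from $U$ down to $V$, with Part I at both ends, proves Part II.

*Part III. Conclusion.* Rename registers so that the two programs are $N(V,E,v)$ and $N(V',E',v)$ with $V\cap V'=\{v\}$. Since the output sets agree, every solution of $E$, and every solution of $E'$, extends to a solution of $E\cup E'$. By Part II both programs are related to $N(V\cup V',E\cup E',v)$. ∎

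**Proof of Lemma 14.** Define
$$\mathsf{push}\,x:=\ulcorner\widehat p\to\widehat r\to\widehat{p\to r}\urcorner\,x,\qquad
\mathsf{run}\,x:=\ulcorner(\widehat r\to\widehat{p\to r})\to\widehat p\urcorner\,x .$$
The first term relates $R$ to $A\to R$ for all $R$ and all $A$ described by $x$. If $w$ realizes a program, then $\mathsf{run}\,w$ proves exactly the formulas $\widehat A$ with $A$ in the output set.

(i) For each operator $o=\langle\vec X\Rightarrow Y\rangle$ the following are moves:
$$o\,x_1\cdots x_k\;\approx\;\mathsf{run}(\mathsf{id};\mathsf{push}(o\,x_1\cdots x_k)),$$
$$\mathsf{push}(o\,x_1\cdots x_k)\;\approx\;\mathsf{push}\,x_k;\dots;\mathsf{push}\,x_1;[\vec X\Rightarrow Y].$$
Apply the first at the root of a description and the second at every node, from the top down. After rebracketing we have $\mathsf{run}\,w$. The word $w$ realizes a program with one instruction $[\vec X\Rightarrow Y](\vec u;v)$, with a new register $v$, for each node.

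Each such instruction is equivalent to the following window of bounded length.

1. Create $v$ and one auxiliary register for each distinct subformula of $\vec X,Y$.
2. Test the equations that link each non-variable subformula with its immediate subformulas.
3. Test the equations that link $u_i$ with the register of $X_i$, and $v$ with that of $Y$.
4. Delete $\vec u$ and the auxiliary registers.

Use different auxiliary registers for different instructions. Then move all $\mathsf{new}$ instructions to the front and all $\mathsf{del}$ instructions to the end. The result is a normal program of linear length whose output set is the described set. Lemma 12, applied below $\mathsf{run}$, completes the proof.

(ii) Take the normal program with one register for each distinct subformula of $F$, the equations that link non-variable subformulas with their immediate subformulas, and the register of $F$ as output. For a realization $w$, the D-term $e_F:=\mathsf{run}\,w$ has the MGT $\widehat F$ and size polynomial in $\mathsf{csize}(F)$.

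For any D-term define
$$\delta(\rho(e_1,\dots,e_k)):=\mathsf{con}_\rho\,\delta(e_1)\cdots\delta(e_k).$$
By induction, $\delta(e)$ is a description of $\mathit{Thm}(e)$ of size $O(|e|)$. Put $\iota_F:=\mathsf{unhat}\;\delta(e_F)$. ∎

**Proof of Lemma 15.** For a rule $\rho=(A_1,\dots,A_k/A_0)$ with guard $A_\gamma$, let $\rho^\gamma(\vec x,z)$ be $\rho(\vec x){\restriction}z$ if $\gamma=0$. Otherwise let it be $\rho(\vec x)$ with $x_\gamma$ replaced by $x_\gamma{\restriction}z$. We use the following pairs.

- (M1) $\mathsf J\,\rho(x_1,\dots,x_k)\approx\mathsf{con}_\rho(\mathsf J\,x_1)\cdots(\mathsf J\,x_k)$
- (M2) $x\approx x{\restriction}\mathsf{any}$
- (M3) $\rho(x_1{\restriction}y_1,\dots,x_k{\restriction}y_k){\restriction}y_0\approx\rho^\gamma(\vec x,\ \mathsf{grd}_\rho\,y_0\,y_1\cdots y_k)$

The first two are moves by the definitions. The left side of (M3) denotes the formulas $A_0\sigma$ such that $A_i\sigma\in X_i$ for $i\ge1$ and $y_i$ describes $A_i\sigma$ for $i\ge0$. On the right side, the second condition is imposed on some $\sigma'$ with $A_\gamma\sigma'=A_\gamma\sigma$. Since $A_\gamma$ contains all variables of the rule, $\sigma'$ and $\sigma$ agree on them. Hence (M3) is a move.

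Let $d_1,\dots,d_n=d$ be the distinct subterms of $d$, each listed after its own subterms. All have defined MGTs. Put $\iota_i=\iota_{\mathit{Mgt}(d_i)}$ and write $d_i=\rho(d_{j_1},\dots,d_{j_k})$. Each stage $i$ below acts in parallel at the places that correspond to the occurrences of $d_i$ in $d$. These places are pairwise disjoint and carry identical terms.

(i) For $i=n,\dots,1$ apply (M1) to $\mathsf J\,d_i$. This turns $\mathsf J\,d$ into $\delta(d)$. Then proceed for $i=1,\dots,n$. At the start of stage $i$, the places of $d_i$ carry $\mathsf{con}_\rho\,\iota_{j_1}\cdots\iota_{j_k}$. This describes $\mathit{Thm}(d_i)$, so Lemma 14 converts it into $\iota_i$. The final result is $\iota_n=\iota_F$.

(ii) Define recursively
$$d_i^-:=\rho(d^-_{j_1}{\restriction}\iota_{j_1},\dots,d^-_{j_k}{\restriction}\iota_{j_k}).$$
Proceed for $i=1,\dots,n$. At the start of stage $i$, the places of $d_i$ carry $d_i^-$. With $\vec x=d^-_{j_1},\dots,d^-_{j_k}$ we convert
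$$d_i^-\;\simeq\; d_i^-{\restriction}\mathsf{any}\;\simeq\;\rho^\gamma(\vec x,\mathsf{grd}_\rho\,\mathsf{any}\,\iota_{j_1}\cdots\iota_{j_k})\;\simeq\;\rho^\gamma(\vec x,\mathsf{grd}_\rho\,\iota_i\,\iota_{j_1}\cdots\iota_{j_k})\;\simeq\; d_i^-{\restriction}\iota_i .$$
The first, second and fourth conversions are single steps with (M2) or (M3). The third is Lemma 14. It applies because both descriptions describe the nonempty set
$$\{A_\gamma\sigma\mid A_l\sigma\in \mathit{Thm}(d_{j_l})\text{ for }1\le l\le k\},$$
as these conditions already imply $A_0\sigma\in\mathit{Thm}(d_i)$.

After stage $n-1$ the whole term is $d_n^-$, and after stage $n$ it is $d_n^-{\restriction}\iota_n$. Undoing the first $n-1$ stages within $d_n^-$ gives $d{\restriction}\iota_F$.

*Bounds.* We have $n\le\|d\|$, and each $|\iota_i|$ is polynomial in $\|d\|$. So the number of parallel steps is polynomial in $\|d\|$. At any time, the current term arises from $d$ by replacing each node with a piece of polynomial size that depends only on the subterm of $d$ at that node. Hence its compacted size is polynomial in $\|d\|$. Each parallel step consists of at most $|d|$ steps, and $\|d\|=O(|d|^2)$ by Sect. A.2. ∎

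### A.2 Proofs for Section 2

**Patterns as systems of equations.** Let $s$ be a pattern with variables $x_1,\dots,x_m$. For each rule node take a fresh copy of the rule, with one register for each distinct subformula and the flat equations that link them. For each $x_i$ take a register $v_i$. Equate the register of each premise with the register of the conclusion, or of the variable, at the corresponding child.

This gives a set $E_s$ over $O(|s|)$ registers, with a register $v_0$ for the root. The pattern denotes
$$\{v_0\eta\mid \eta\text{ solves }E_s,\ v_i\eta\in X_i\text{ for }1\le i\le m\}. \tag{2}$$
For a D-term $d$ with solvable $E_d$, Lemma 11 gives $\mathit{Mgt}(d)=v_0\theta$ and $\mathsf{csize}(\mathit{Mgt}(d))=O(|d|)$. Hence $\|d\|=O(|d|^2)$.

**Proof of Proposition 3.** If $e$ has the MGT $\widehat F$ and $d$ proves $F$, then $e\,d$ has the MGT $F$. For D-completeness it therefore suffices that every $\widehat F$ is an MGT.

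(i) The construction of $e_F$ in the proof of Lemma 14 (ii) uses no moves. It needs only D-terms for the formulas behind composition, $\uparrow$, $\mathsf{run}$, $\mathsf{id}$, $\mathsf{swap}$, $\mathsf{new}$, $\mathsf{del}$ and the tests. These finitely many formulas depend only on the signature. They have the form $\vec X\to\widehat Y$ and are thus provable. Add them as axioms.

(ii) By Hindley's theorem, all intuitionistically valid implicational formulas, including *Id*, are MGTs. Let the MGT $G$ expose $f$. Obtain $L$ from $G$ by replacing each maximal occurrence of a subformula that is not an implication with its own new variable. Let $z,z_1,\dots,z_k$ be the variables at the exposed occurrences of $f(\vec p),p_1,\dots,p_k$. Detachment with the major premise $L\to\vec z\to\widehat z$ and the minor premise $G$ gives the MGT
$$G_f=\vec p\to\widehat{f(\vec p)} .$$

Given $F$, take a new variable $z_C$ for each subformula $C=f(C_1,\dots,C_k)$ with $f$ other than $\to$. Let $B^\circ$ be $B$ with each maximal such subformula $C$ replaced by $z_C$. Form the implicational formula with the consequent $\widehat{F^\circ}$ and, for each $C$, the antecedent $C_1^\circ\to\dots\to C_k^\circ\to\widehat{z_C}$. It is valid, hence an MGT. Detaching its antecedents with the formulas $G_f$ imposes exactly the equations $z_C=f(C_1^\circ,\dots,C_k^\circ)$. The result is $\widehat F$.

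(iii) Consider *Frege*, *Simp* and, if negation is present, $p\to\neg p\to q$. In each of them no variable occurs more than three times. Moreover, every compound subformula occurs once and contains a variable that is repeated in the formula. So every proper generalization has an instance that arises from the formula by replacing one occurrence of a repeated variable with a new variable.

Truth tables show that none of these instances is a tautology. The three formulas are provable, and all MGTs are tautologies. Hence they are MGTs, and (ii) applies. ∎

### A.3 Proofs for Section 3

**Proof of Theorem 5.** Let $\mathcal M$ consist of the moves used in Sect. A.1 and the move $x{\restriction}(\mathsf J\,y)\approx y{\restriction}(\mathsf J\,x)$. This set is finite, since there are finitely many rules, operators and gates, and windows have bounded length.

Each of (iii) and (iv) implies (ii). Since steps preserve $\mathit{Thm}$, (ii) implies (i). Given (i), the chain (1) consists of four applications of Lemma 15 and one further step. The bounds in that lemma give (iii) and (iv). ∎

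**Proof of Corollary 6.** Since both MGTs are defined, we have
$$\mathit{Thm}(\mathsf K\,d\,e)=\mathit{Thm}(d),\qquad \mathit{Thm}(\mathsf J\,d\,e)=\mathit{Thm}(d)\cap\mathit{Thm}(e),$$
and likewise with $d$ and $e$ exchanged.

(i) Steps preserve $\mathit{Thm}$, and replacing $\mathsf J$ by $\mathsf K$ can only enlarge it. Conversely, if $\mathit{Thm}(d)\subseteq\mathit{Thm}(e)$, then Theorem 5 gives $d\simeq\mathsf J\,e\,d$ and $\mathsf K\,e\,d\simeq e$.

(ii) Theorem 5 gives $d\simeq\mathsf K\,d\,e$, $\ \mathsf J\,d\,e\simeq\mathsf J\,e\,d$ and $\mathsf K\,e\,d\simeq e$. All terms in these transformations prove $F$.

The auxiliary terms have size $O(|d|+|e|)$ and, by Lemma 11, listing size $O(\|d\|+\|e\|)$. This gives the bounds. ∎

### A.4 Proofs for Section 5

**Proof of Theorem 16.** Let $\mathcal T_m$ be the set of finite or infinite formulas in which no subtree equals one of its own descendants at a distance between 1 and $m$. This set is closed under subformulas. It is also closed under the connectives. Indeed, if $f(\vec t\,)$ equalled a descendant at distance at most $m$, then that descendant, a subtree of some $t_i$, would equal one of its own descendants at the same distance.

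Let $\mathit{Thm}_m$ be defined like $\mathit{Thm}$, with substitutions into $\mathcal T_m$. Formula (2) remains valid over $\mathcal T_m$, and the closure rules remain sound. Lemma 11 and its proof therefore give two facts.

- (a) If a flat system is solvable in finite formulas, then its solutions in $\mathcal T_m$ are the $\mathcal T_m$-instances of its most general solution.
- (b) If it is unsolvable in finite formulas and has at most $m$ registers, then it is unsolvable in $\mathcal T_m$.

Given a finite set of moves, let $m_0$ bound the number of registers of $E_s$ and $E_t$ for all of them. Consider a move $s\approx t$ with $k$ variables. Taking singletons $X_i$ in (2) shows that the finite solutions of $E_s$ and $E_t$ have the same projections on $(v_0,\dots,v_k)$. So either both systems are unsolvable, or their most general solutions agree on these registers up to renaming. By (a) and (b), steps preserve $\mathit{Thm}_m$ for all $m\ge m_0$.

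For $n\geq1$ let $C_n=q_1\to\dots\to q_n\to p$ and
$$u_n:=\ulcorner\widehat q\to\widehat r\urcorner\;\ulcorner\widehat p\to\widehat{C_n}\urcorner .$$
The detachment at the root requires $p=C_n$, so $\mathit{Mgt}(u_n)$ is undefined. By (a), $\mathit{Thm}_m(u_n)$ is nonempty if and only if $p=C_n$ is solvable in $\mathcal T_m$.

For $m\ge n$ it is unsolvable, since the value of $p$ would equal its descendant at distance $n$. For $m<n$ it is solved by the periodic formula $q_1\to\dots\to q_n\to q_1\to\cdots$, with distinct variables $q_i$. Thus, for $m_0\le n<n'$, the invariant $\mathit{Thm}_n$ distinguishes $u_n$ from $u_{n'}$. ∎

**Proof of Proposition 17.** (i) Use the connectives $0,s,a,b_1,b_2,c$ and, for $i=1,2$, the axioms
$$a(0,0),\qquad a(p,q)\to a(sp,sq),\qquad a(p,q)\to b_i(p,q),$$
$$b_i(sp,q)\to b_i(p,q),\qquad b_i(0,q)\to c(q).$$
No detachment yields an implication, so every major premise is an axiom. Hence $c(s^n0)$ has exactly two proofs, one through $b_1$ and one through $b_2$. A transformation of one into the other would have to contain a single step between them. One of them uses the axiom $b_1(sp,q)\to b_1(p,q)$ exactly $n$ times, and the other not at all. A step with a finite set of moves changes this number by at most a constant, which is a contradiction for large $n$.

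(ii) The terms $\mathsf K\mathsf K$, $\mathsf K(\mathsf K\mathsf K),\dots$ have pairwise different MGTs. Choose one of them, $d$, whose MGT is not that of a side of any given move. The term $\ulcorner\widehat p\urcorner\,d$ has the same MGT as $d$. In a transformation that starts from it, no step can apply at the root. So the left child of the root always has the MGT $p\to p$. The left child of the root of $d$ is $\mathsf K$, and $d$ is therefore never reached. ∎
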